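# The Condition-Number Exponent of Dynamic Sensor Selection for Linear-Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing one sensor per time step to minimize the discounted mean square error of a Kalman filter. The system is Schur stable, has fixed dimension $n$, and has positive definite noise covariances. Let $\kappa$ be the ratio of the largest open-loop covariance trace to the smallest eigenvalue of the process noise covariance, and let $\alpha_n=\frac12\lfloor (n-1)^2/4\rfloor$. We compute a $(1+\delta)$-optimal schedule in time $\kappa^{\alpha_n}$ times a polynomial in the input length, $1/\delta$ and the effective horizon. The same number of stored schedules serves all initial covariances within the trace bound. For every $n\ge3$ the exponent $\alpha_n$ is optimal. This holds unconditionally for the number of schedules, and under the Strong Exponential Time Hypothesis for the running time of any algorithm. For a fixed discount factor, the problem has a fully polynomial approximation scheme when $n\le 2$ and is NP-hard to approximate within any constant factor when $n\ge 3$.

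## I. Introduction

We ask how much work it takes to find a nearly optimal sensor schedule when the state dimension $n$ is fixed. Hibbard, Tuggle and Tanaka [1] adapt point-based value iteration [2] to this problem by rounding the error covariance up to a uniform mesh of spacing $\epsilon$. For a discount factor $\beta$ they state the suboptimality bound $2\epsilon n^2/(1-\beta)^2$, and they ask for more economical meshes and tighter bounds. Their bound involves neither the noise nor the sensors. We show that the conditioning of the process noise must enter, and we determine the optimal power with which it does.

Earlier methods with error guarantees prune the tree of schedules, using an additive tolerance [3], [4] or a multiplicative one [5]. On the negative side, design-time sensor selection has no polynomial-time constant-factor approximation unless P = NP [6], by a reduction in which $n$ grows with the input. In fixed dimension, static selection problems have polynomial-time approximation schemes however ill-conditioned the data are [7]. To our knowledge, the optimal dependence on conditioning in the dynamic problem had not been determined.

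We treat Schur stable systems with positive definite noise, trace cost and one sensor per step. The table gives the exponent of the condition number $\kappa$ defined in (3), ignoring factors polynomial in the other parameters.

| $n$ | 1 | 2 | 3 | 4 | 5 | general |
|---|---|---|---|---|---|---|
| Uniform mesh with a corrected bound | 1 | 3 | 6 | 10 | 15 | $n(n+1)/2$ |
| This paper, $\alpha_n$ | 0 | 0 | 1/2 | 1 | 2 | $\frac12\lfloor (n-1)^2/4\rfloor$ |

Theorem 1 attains $\alpha_n$. Theorem 2 shows that for $n\ge3$ no method that stores schedules does better and, under the Strong Exponential Time Hypothesis (SETH), that no algorithm does better. Theorem 3 shows that for $n=3$ the guarantee stated in [1] cannot be recovered by another mesh of polynomial size with upward rounding. Nor can it be recovered by any polynomial-time algorithm, unless P = NP.

Covering all covariances to a given relative accuracy would yield the exponent $\frac12\lfloor n^2/4\rfloor$. Our main observation is that the filter always loses one dimension. While the sensors cannot see the accumulated process noise, the problem is essentially static. As soon as one can, the covariance is pinned from above and below in one of a few known directions.

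We use several classical ideas: nonexpansiveness of Riccati maps in the Thompson metric [8], size reduction [9], maximum-volume bases [10], and the encoding of combinatorial problems in switched linear recursions [11]. The SETH bound starts from the Subset Sum lower bound of [12].

### Notation

The set $\mathbb S^n_+(\gamma)$ consists of the positive semidefinite $n\times n$ matrices of trace at most $\gamma$. We write $|\cdot|$ for the Euclidean norm and $e_1$ for the first coordinate vector.

For $\Lambda\ge1$, the relation $P\sim_\Lambda Q$ means $\Lambda^{-1}Q\preceq P\preceq\Lambda Q$. It is preserved by sums, congruences and inverses. A *$\Lambda$-cover* of a set of matrices is a list that contains, for each member $P$, some $Q\sim_\Lambda P$. Implicit constants may depend on $n$.

## II. Problem formulation

The state $x_t\in\mathbb R^n$ and the measurements obey
$$x_{t+1}=Ax_t+w_t,\qquad y_t=C_{\sigma_t}x_t+v_t .$$
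Here $x_0\sim\mathcal N(0,P_0)$, $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,V_{\sigma_t})$ are independent. The *schedule* $\sigma=(\sigma_1,\sigma_2,\dots)$ takes values in $\{1,\dots,m\}$.

**Assumption 1.** The matrix $A$ is Schur stable, $W\succ0$, every $V_i\succ0$, $0<\beta<1$, and $P_0\in\mathbb S^n_+(\gamma)$.

With $H_i=C_i^\top V_i^{-1}C_i$, the prior and posterior covariances are
$$M_t=AP_{t-1}A^\top+W,\qquad P_t=F_{\sigma_t}(M_t),\qquad F_i(M):=(M^{-1}+H_i)^{-1}. \tag{1}$$
We abbreviate (1) as $P_t=f(P_{t-1},\sigma_t)$. The problem is
$$J^*(P_0)=\min_\sigma J_\sigma(P_0),\qquad J_\sigma(P_0)=\sum_{t\ge0}\beta^t\operatorname{Tr}P_t . \tag{2}$$
The minimum exists by compactness. A schedule is *$\Lambda$-optimal* if $J_\sigma\le\Lambda J^*$. A *$\Lambda$-optimal library* is a set of schedules that contains a $\Lambda$-optimal one for every $P_0\in\mathbb S^n_+(\gamma)$.

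Let $W_k=\sum_{j=0}^{k-1}A^jW(A^j)^\top$, and define
$$\bar\gamma=\sup_{k\ge0,\;P\in\mathbb S^n_+(\gamma)}\operatorname{Tr}\big(A^kP(A^k)^\top+W_k\big),\qquad \omega=\lambda_{\min}(W),\qquad \kappa=\bar\gamma/\omega . \tag{3}$$
All priors and posteriors have trace at most $\bar\gamma$.

Problem (2) is problem (6) of [1] with the one-sensor cost (7) of that paper. The additional constraint $\operatorname{Tr}P_t\le\gamma$ imposed in [1] is vacuous when $\bar\gamma=\gamma$. This is so in all our examples, so the lower bounds apply to both formulations.

The data are rational, of total bit length $L$. This length includes $P_0$ for algorithms and excludes it for libraries. Given $0<\delta\le1$, "poly" denotes any quantity bounded by a polynomial in $L$, $1/(1-\beta)$ and $1/\delta$, where the polynomial depends only on $n$.

The solution of $\Sigma=A\Sigma A^\top+W+\gamma I$ is rational and satisfies $\bar\gamma\le\operatorname{Tr}\Sigma$. Hence $\log\kappa\le\text{poly}$. For $t\ge1$ we also have
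$$\operatorname{Tr}P_t\ge\underline\gamma:=\big(\operatorname{Tr}W^{-1}+\max_i\operatorname{Tr}H_i\big)^{-1}.$$
Let $T$ be the least positive integer with $\beta^T\operatorname{Tr}\Sigma\le\delta\underline\gamma/2$, and let $\theta=1/\lceil100T/\delta\rceil$. Then $T$ and $1/\theta$ are poly, and for every schedule
$$\sum_{t>T}\beta^t\operatorname{Tr}P_t\le\tfrac\delta2J^*(P_0),\qquad (1+\theta)^{20T}\le1+\tfrac\delta2 . \tag{4}$$

The following fact is classical [8].

**Lemma 1.** Let two trajectories of (1) use the same sensors, and let $\Lambda\ge1$. If $M_t\preceq\Lambda M_t'$ or $P_t\preceq\Lambda P_t'$, then the same inequality holds for all subsequent priors and posteriors.

*Proof.* If $M\preceq\Lambda M'$, then $M^{-1}+H_i\succeq\Lambda^{-1}(M'^{-1}+H_i)$. If $P\preceq\Lambda P'$, then $APA^\top+W\preceq\Lambda(AP'A^\top+W)$. ∎

## III. Value iteration on a uniform mesh

The quantizer of [1] is $\Theta(P)=\epsilon\operatorname{round}(P/\epsilon)+\epsilon nI$. Its rounding error has norm at most $\epsilon n/2$, so
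$$P+\tfrac12\epsilon nI\preceq\Theta(P)\preceq P+2\epsilon nI. \tag{5}$$
The approximate value function solves
$$\bar J^*(P)=\min_i\{\operatorname{Tr}P+\beta\bar J^*(\Theta(f(P,i)))\}. \tag{6}$$
In this section we suppose that $\operatorname{Tr}f(P,i)+2\epsilon n^2\le\gamma$ for all $P\in\mathbb S^n_+(\gamma)$ and all $i$. This supplies the invariance for which [1] uses its Assumption 2.

The proof of the bound in [1] relies, in its Lemma 3, on $\operatorname{Tr}(AXA^\top)\le\operatorname{Tr}X$ for Schur stable $A$. It also bounds the norm of a nonsymmetric matrix by its eigenvalues. Neither step is valid in general, and the bound itself can fail.

**Example 1.** Let $\epsilon\le1/32$, $\nu\le 1/4$, $\gamma=2$, $P_0=0$, $m=1$, and
$$A=\begin{bmatrix}0&0\\ \frac12&0\end{bmatrix},\qquad W=\operatorname{diag}(1,\nu),\qquad C=\begin{bmatrix}1&-2/\sqrt\epsilon\end{bmatrix},\qquad V=\nu .$$
The prior is $\operatorname{diag}(1,s)$ with $s=(P_{t-1})_{11}/4+\nu$. Then $(P_t)_{22}\le s$ and $(P_t)_{11}=s'/(1+s')$, where $s'=4s/\epsilon+\nu$. By induction, each $P_t\to0$ as $\nu\to0$. The traces are bounded, so $J^*(0)\to0$.

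In the quantized recursion, (5) gives $s\ge\epsilon/4$ for $t\ge2$. Thus $\bar J^*(0)\ge\beta^2/(2(1-\beta))$, however small $\epsilon$ is.

A valid bound contains $\omega$.

**Proposition 1.** With $\eta=2\epsilon n\|A\|^2/\omega$, we have
$$J^*\le\bar J^*\le(1+\eta)J^*+\frac{2\epsilon n^2}{1-\beta}.$$

*Proof.* Fix a schedule and let $\hat P_t$ be its quantized trajectory. We have $2\epsilon nAA^\top\preceq\eta W$. By (5), Lemma 1 and induction, $P_t\preceq\hat P_t\preceq(1+\eta)P_t+2\epsilon nI$. Sum over $t$ and minimize over schedules. ∎

This guarantee calls for $\epsilon$ of order $\omega$. With the other parameters fixed, the mesh then has on the order of $\kappa^{n(n+1)/2}$ points.

**Remark 1.** Replace $\Theta$ in (6) by any map into a finite mesh $\mathbb M$ that satisfies $\Theta(P)\succeq P$, and fix a minimizer at each mesh point. Following the minimizers from $P$ gives a schedule with $J_\sigma(P)\le\bar J^*(P)$, by Lemma 1. This schedule is determined by its first sensor and first mesh point. Every such mesh therefore yields a library of at most $m|\mathbb M|$ schedules that is at least as accurate as $\bar J^*$.

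## IV. Value iteration on an adapted mesh

### A. Quantizer

We apply $\Theta$ in coordinates adapted to the matrix being rounded. Factor $P\succ0$ as $YDY^\top$, with $Y$ unit lower triangular and $D$ diagonal. Let $\Delta$ be the diagonal matrix of integer powers of two with $\Delta^2\preceq D\prec4\Delta^2$. Write
$$\Delta^{-1}Y\Delta=UN,$$
where $U$ and $N$ are unit lower triangular, $U$ is integral, and the entries of $N$ below the diagonal lie in $[0,1)$. These conditions determine $U_{ij}$ and $N_{ij}$ in order of increasing $i-j$.

We call $R=\Delta U$ the *frame* of $P$. For an integer $c_0$ depending only on $n$,
$$R^{-1}PR^{-\top}=N(\Delta^{-2}D)N^\top\sim_{c_0}I. \tag{7}$$
Taking $\epsilon=\theta/(2nc_0)$ in $\Theta$, define
$$\Psi(P)=R\,\Theta(R^{-1}PR^{-\top})\,R^\top.$$

**Lemma 2.** We have $P\preceq\Psi(P)\preceq(1+\theta)P$. For each $Q\succ0$, the map $\Psi$ takes at most $(\Lambda/\theta)^{O(1)}$ values on $\{P:P\sim_\Lambda Q\}$.

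*Proof.* The first claim follows from (5) and (7).

The pivots $D_{jj}$ are Schur complements, so they are within a factor $\Lambda$ of the pivots of $Q$. This leaves $O((\log2\Lambda)^n)$ choices of $\Delta$. If two frames $R,R'$ share $\Delta$, then $R'^{-1}R=U'^{-1}U$ is integral, and by (7) its norm is at most $c_0\Lambda$. Each $\Delta$ therefore occurs in $O(\Lambda^{n^2})$ frames. Each frame gives $O(\theta^{-n^2})$ values of $\Psi$. ∎

### B. Modified value iteration

We generate only the mesh points that can be reached. Put $\hat f(M,i)=\Psi(AF_i(M)A^\top+W)$ and
$$\mathbb M_1=\{AP_0A^\top+W\},\qquad \mathbb M_{t+1}=\{\hat f(M,i):M\in\mathbb M_t,\ 1\le i\le m\}\quad(t<T).$$
Starting from $\hat J_{T+1}\equiv0$, compute
$$\hat J_t(M)=\min_i\{\operatorname{Tr}F_i(M)+\beta\hat J_{t+1}(\hat f(M,i))\},\qquad M\in\mathbb M_t. \tag{8}$$
The output follows the minimizers for $T$ steps and uses sensor 1 afterwards.

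## V. Analysis of the adapted mesh

### A. Quiet stretches

A schedule divides the times $1,\dots,T$ into *stretches*, the first of which starts at time 1. In a stretch that starts at $s$, the time $s+j$ is *quiet* if
$$\operatorname{Tr}(H_{\sigma_{s+j}}W_j)\le\theta^2/T,$$
and *loud* otherwise. The stretch ends at its first loud time, and the next stretch starts one step later. Since $W_0=0$, the first time of every stretch is quiet. The division does not depend on $P_0$.

Define
$$\Phi_k(M,G)=A^k(M^{-1}+G)^{-1}(A^k)^\top+W_k.$$

**Lemma 3.** If a stretch starts at $s$ and the times $s,\dots,s+k$ are quiet, then
$$P_{s+k}\sim_{(1+\theta)^2}\Phi_k(M_s,G),\qquad G=\sum_{j=0}^k(A^j)^\top H_{\sigma_{s+j}}A^j. \tag{9}$$

*Proof.* Condition on the measurements before time $s$ and subtract means. Write $x_{s+j}=A^jx+E_jw$, where $x\sim\mathcal N(0,M_s)$, $w$ is an independent standard Gaussian vector, and $E_jE_j^\top=W_j$.

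The whitened measurements at times $s,\dots,s+k$ equal $Ox+Bw$ plus standard noise, where
$$O^\top O=G,\qquad \|B\|_F^2=\sum_{j=0}^k\operatorname{Tr}(H_{\sigma_{s+j}}W_j)\le\theta^2.$$
The posterior precision of $(x,w)$ is the quadratic form
$$\big|(M_s^{-1/2}x,\ w,\ Ox+Bw)\big|^2.$$
Deleting $Bw$ changes this norm by at most $\theta|w|$, and both norms are at least $|w|$. The two quadratic forms thus agree within a factor $(1+\theta)^2$. Under the second form, $A^kx+E_kw$ has covariance $\Phi_k(M_s,G)$. ∎

By Lemma 7 in the Appendix, the matrices $G$ in (9) have a $(1+\theta)$-cover $\mathcal G$ of size poly.

### B. Loss of one dimension

**Proposition 2.** Consider the priors $M_{t+1}$ that follow a loud time $t\le T$, over all schedules and all $P_0\in\mathbb S^n_+(\gamma)$. They have a poly-cover of size $\text{poly}\cdot\kappa^{\alpha_n}$.

*Proof.* Let the stretch containing $t$ start at $t-k$, so that $k\ge1$. Put $H=H_{\sigma_t}$ and $P=P_t$. There are at most $mT$ pairs $(k,\sigma_t)$, so we may fix one.

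Lemma 3 gives $P_{t-1}\succeq W_{k-1}/4$, and hence $M_t\succeq W_k/4$. Therefore
$$P\succeq\tfrac14(W_k^{-1}+H)^{-1},\qquad P^{-1}\succeq H. \tag{10}$$
Since $t$ is loud, $W_k^{1/2}HW_k^{1/2}$ has a unit eigenvector $v$ with eigenvalue $\lambda>\theta^2/(nT)$. Set
$$c=\lambda^{1/2}W_k^{-1/2}v,\qquad u=\lambda^{-1/2}W_k^{1/2}v .$$
These vectors depend only on the fixed pair. They satisfy
$$c^\top u=1,\qquad cc^\top\preceq H,\qquad (W_k^{-1}+H)^{-1}\succeq\tfrac{\lambda}{1+\lambda}uu^\top.$$
With $\Lambda=8nT/\theta^2$, (10) yields
$$c^\top Pc\le1,\qquad uu^\top\preceq\Lambda P. \tag{11}$$

Let $\Pi=I-uc^\top$, which has rank $n-1$. Apply the inequality $(X+X')P(X+X')^\top\preceq2XPX^\top+2X'PX'^\top$ to the decompositions $I=\Pi+uc^\top$ and $\Pi=I-uc^\top$. Using $c^\top Pc\le1$, we obtain
$$P\preceq2\Pi P\Pi^\top+2uu^\top,\qquad \Pi P\Pi^\top\preceq2P+2uu^\top .$$
Together with the second inequality in (11), these give $P\sim_{4\Lambda}uu^\top+\Pi P\Pi^\top$.

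Fix a hyperplane $E$ containing the range of $A\Pi$, and let $I_E$ be its orthogonal projector. Since $\omega I_E\preceq W$,
$$M_{t+1}\sim_{8\Lambda}W+Auu^\top A^\top+X,\qquad X:=A\Pi P\Pi^\top A^\top+\omega I_E .$$
Only $X$ varies. It is supported on $E$. Its eigenvalues there lie in $[\omega,5\Lambda\bar\gamma]$, because $A\Pi P\Pi^\top A^\top\preceq4\Lambda M_{t+1}$. Lemma 6 in the Appendix, with $d=n-1$ and $K=5\Lambda\kappa$, completes the proof. ∎

### C. Size of the mesh and of the library

**Proposition 3.** The iteration (8) returns a $(1+\delta)$-optimal schedule in time $\text{poly}\cdot\kappa^{\alpha_n}$.

*Proof.* By Lemmas 1 and 2, along any schedule the quantized prior at time $t\le T$ lies between $M_t$ and $(1+\theta)^TM_t$. The output therefore costs at most $(1+\theta)^TJ^*$ up to time $T$, and (4) gives the accuracy claim.

A true prior that starts a stretch is either $M_1$ or is covered by Proposition 2. By Lemma 3, any other true prior is within a poly factor of $A\Phi_k(Q,G)A^\top+W$. Here $k<T$, $G\in\mathcal G$, and $Q$ is $M_1$ or a member of that cover. All true priors up to time $T$ thus have a poly-cover of size $\text{poly}\cdot\kappa^{\alpha_n}$.

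Every argument of $\Psi$ is within a factor 2 of a true prior. Lemma 2 now gives $|\mathbb M_t|\le\text{poly}\cdot\kappa^{\alpha_n}$.

These arguments lie between $\omega I$ and $2\bar\gamma I$. Hence $\Delta$ has poly bit length and $\|U\|=O(\sqrt\kappa)$, so each mesh point has poly bit length. Each transition takes poly time in exact arithmetic, and duplicates are removed by sorting. ∎

**Proposition 4.** There is a $(1+\delta)$-optimal library of size $\text{poly}\cdot\kappa^{\alpha_n}$.

*Proof.* The cover in Proposition 2 does not depend on $P_0$, so the main task is to handle the first stretch.

*Types.* For $j<T$ and $G\in\mathcal G$, compare $\operatorname{Tr}\Phi_j(M_1,G)$ with the thresholds $\frac12\underline\gamma(1+\theta)^i$, $i\ge0$, up to the first threshold above $2\bar\gamma$. Call the list of outcomes the *type* of $P_0$.

Each outcome is the sign of a polynomial of degree at most $n$ in the entries of $M_1^{-1}$. A family of $s$ real polynomials of bounded degree in a fixed number $v$ of variables realizes $O(s^v)$ sign vectors [13]. There are therefore poly many types.

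Call a word of $k\le T$ sensors *quiet* if it makes the times $1,\dots,k$ quiet. Label it by a member $G\in\mathcal G$ that covers its sum in (9), so that
$$P_k\sim_{(1+\theta)^3}\Phi_{k-1}(M_1,G).$$
The trace of the right side lies in $[\underline\gamma/2,2\bar\gamma]$. Applying this to every prefix shows that the costs of a quiet word over times $1,\dots,k$, from two initial covariances of the same type, agree within a factor $(1+\theta)^7$.

*The library.* Choose a representative of each type. For each type, length and label that occur, store a quiet word with that length and label whose cost from the representative is least.

For each value of $\Psi$ on the priors of Proposition 2, store a continuation that is optimal from that value. By Lemma 2 there are $\text{poly}\cdot\kappa^{\alpha_n}$ such values. Store one further arbitrary continuation. The library consists of all concatenations of a stored word, one sensor, and a stored continuation.

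*Accuracy.* Let $\sigma$ be optimal for $P_0$, and let $k\le T$ be the length of its longest quiet prefix. Take the stored word with the same length and label, for the type of $P_0$. From $P_0$ it costs at most $(1+\theta)^{14}$ times as much as the prefix, and it ends at a posterior $P_k'\preceq(1+\theta)^6P_k$.

If $k=T$, then (4) completes the proof. Otherwise time $k+1$ is loud for $\sigma$. Append $\sigma_{k+1}$ and the continuation stored for $\Psi(M_{k+2})$. By Lemmas 1 and 2, the remaining cost is at most $(1+\theta)^7$ times that of $\sigma$. ∎

## VI. Lower bounds

### A. A family of hard systems

Let $n\ge3$, $p=\lceil(n-1)/2\rceil$ and $q=\lfloor(n-1)/2\rfloor$, so that $pq=2\alpha_n$. Write the state as $x=(\xi^0,\dots,\xi^q,z)$ with $z\in\mathbb R^p$, and take
$$Ax=\tfrac12(0,\xi^0,\dots,\xi^{q-1},z),\qquad W=\operatorname{diag}(1,\nu,\dots,\nu),\qquad\gamma=2. \tag{12}$$
We always have $\nu\le1/(4n)$, so $\bar\gamma=\gamma$ and $\kappa=2/\nu$.

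A pair $(a,b)\in\mathbb Q^q\times\mathbb Q^p$ defines the scalar sensor
$$y=\xi^0-\sum_{j=1}^qa_j\xi^j-b^\top z+v,\qquad V=\nu .$$
Fix initial vectors $r_{1-q},\dots,r_0\in\mathbb Q^p$ and put $r_{-q}=0$. A schedule $(a_t,b_t)_{t\ge1}$ then drives the recursion
$$r_t=\sum_{j=1}^qa_{t,j}r_{t-j}+b_t . \tag{13}$$
The $n\times p$ matrices $X_t=2^{-t}[\,r_t\ \cdots\ r_{t-q}\ \ I_p\,]^\top$ satisfy
$$X_t=AX_{t-1}+2^{-t}e_1r_t^\top,\qquad C_{\sigma_t}X_t=0. \tag{14}$$
Their columns are motions of the state that the chosen sensors cannot see. We take $P_0=\tau X_0X_0^\top$, with $\tau$ as below.

The remaining parameters are determined by an integer $h\ge1$ and a rational $0<\rho\le\beta^h/5$. For the lower bounds, $T$ denotes the least multiple of $q$ with $4\beta^{T+1}\le\rho(1-\beta)$. In particular $T\ge h$. Set
$$B=T+n,\qquad \tau=\frac{\rho(1-\beta)}{34nB^2},\qquad Z=\frac{2^{h+1}}{\tau}.$$
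The initial vectors will have norm at most $B$, so $P_0\in\mathbb S^n_+(2)$.

A schedule is *bounded* if $|r_t|\le B$ for all $t\le T$. It *escapes* if, for some $t\le h$, we have $|r_t|\ge Z$ and $|r_s|\le B$ for all $s<t$.

Let $\Gamma_{t,s}$ be the value at time $t$ of the scalar sequence that equals 0 before time $s$, equals 1 at time $s$, and then follows the homogeneous part of (13). The *gain* of the schedule is
$$\max_{1\le s\le t\le T}|\Gamma_{t,s}|\,(1+\|a_s\|_1+|b_s|).$$

**Lemma 4.**

(i) If $\sigma$ is bounded, has gain at most $\Gamma$, and $\nu=\tau/\Gamma^2$, then $J_\sigma(P_0)\le\rho$.

(ii) If $\sigma$ escapes, then its cost up to time $h$ is at least $\beta^h/2$.

*Proof.* Write $x_0=\sqrt\tau X_0\zeta$ with $\zeta$ standard Gaussian.

(i) The Kalman filter does at least as well as the estimator
$$\hat x_t=A\hat x_{t-1}+e_1(y_t-C_{\sigma_t}A\hat x_{t-1}),\qquad \hat x_0=0.$$
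By (14), the part of its error due to $x_0$ is $\sqrt\tau X_t\zeta$. Each coordinate of this part has variance at most $\tau B^2$.

Let $\chi_t$ be the $\xi^0$ coordinate of the part due to noise, with $\chi_t=0$ for $t\le0$. For $j\ge1$, the $\xi^j$ coordinate of that part is $2^{-j}\chi_{t-j}$ plus a term of standard deviation at most $2\sqrt\nu$. Its $z$ block has covariance at most $4\nu I$. Hence
$$\chi_t=\sum_ja_{t,j}2^{-j}\chi_{t-j}+\varepsilon_t,$$
where $\varepsilon_t$ has standard deviation at most $2\sqrt\nu(1+\|a_t\|_1+|b_t|)$.

It follows that $\chi_t=\sum_{s\le t}2^{s-t}\Gamma_{t,s}\varepsilon_s$. For $t\le T$, every coordinate of the noise part therefore has standard deviation at most $4\Gamma\sqrt\nu$. Thus
$$\operatorname{Tr}P_t\le n(\tau B^2+16\tau)\le\rho(1-\beta)/2\qquad(t\le T).$$
Later times contribute at most $2\beta^{T+1}/(1-\beta)\le\rho/2$.

(ii) Let $t$ be the escape time and put $e=r_t/|r_t|$. Together, $\zeta$ and the first coordinates of $w_0,\dots,w_{t-1}$ form a standard Gaussian vector. By (14), shifting this vector by
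$$\psi=(\tau^{-1/2}e,\ 2^{-1}r_1^\top e,\ \dots,\ 2^{-t}r_t^\top e)$$
adds $X_te$ to $x_t$ and leaves $y_1,\dots,y_t$ unchanged.

The component of the vector along $\psi$ is thus independent of the measurements and of the rest of $x_t$, jointly. Hence $P_t\succeq X_tee^\top X_t^\top/|\psi|^2$, and
$$\operatorname{Tr}P_t\ge\frac{4^{-t}|r_t|^2}{\tau^{-1}+B^2+4^{-t}|r_t|^2}\ge\frac12 .$$
The last step uses $4^{-t}|r_t|^2\ge4\tau^{-2}\ge\tau^{-1}+B^2$. ∎

### B. An instance that needs every word of sensors

**Proposition 5.** Let $D\ge2$ be an integer. Take the $D^p$ sensors
$$a=(0,\dots,0,2ZD),\qquad b=-2Zd,\qquad d\in\{0,\dots,D-1\}^p,$$
and let $\nu=\tau/\Gamma^2$ with $\Gamma=n(2ZD)^{T/q+1}$. For every word of $h$ sensors there is a $P_0\in\mathbb S^n_+(2)$ with $J^*(P_0)\le\rho$, from which every schedule not beginning with that word costs at least $\beta^h/2$.

*Proof.* Let the word be $d_1,\dots,d_h$. Put $r_t=0$ for $t>h-q$, and define
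$$r_{t-q}=\frac{r_t+2Zd_t}{2ZD},\qquad t=h,\dots,1.$$
All entries lie in $[0,1]$. This fixes the initial vectors, and hence $P_0$.

The word, continued by $d=0$, reproduces this sequence in (13). It is therefore bounded, and its gain is at most $\Gamma$. A schedule that first departs from the word at time $t\le h$ produces an entry of modulus at least $2Z-1\ge Z$, so it escapes. Apply Lemma 4. ∎

### C. Simulating a program

A *program* is a recursion in $\mathbb Q^p$ of the form
$$u_t=\sum_{j=1}^q\phi_{t,j}u_{t-j}+d_t\quad(1\le t\le T),\qquad u_t=0\quad(t\le0).$$
The coefficients are prescribed, and a *run* chooses each $d_t$ from a prescribed finite set $\mathcal D_t$. We require two properties:

- $\|\phi_t\|_1\ge\max(1,|d|)$ for all $d\in\mathcal D_t$.
- Either $\phi_t$ is nonnegative, or its only nonzero entries are one $1$ and one $-1$.

Let $K=2\lceil Z+T+1\rceil$. A run *succeeds* if $|u_t|\le1/4$ for all $t$. It *fails* if the first $u_t$ of norm above $1/4$ has $t\le h$ and $|u_t|\ge K^{T+1}$.

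A program's choices depend on time, whereas every sensor is available at all times. We enforce the order by storing a clock in $r_t$. Take the initial vectors $r_t=te_1$ for $1-q\le t\le0$. For each $s\le T$ and $d\in\mathcal D_s$, introduce a sensor *of slot $s$* with
$$a_j=K^j\phi_{s,j},\qquad b=K^{s-T}d+se_1-\sum_ja_j(s-j)e_1 .$$

**Lemma 5.** A successful run gives a bounded schedule. Its gain is at most
$$3BK^{T+q}\max_{s\le t}|\Gamma^\phi_{t,s}|\,\|\phi_s\|_1,$$
where $\Gamma^\phi_{t,s}$ is defined like $\Gamma_{t,s}$ with the coefficients $\phi$. If every run fails, then every schedule escapes.

*Proof.* Suppose that the identity
$$r_t=K^{t-T}u_t+te_1 \tag{15}$$
holds at all times before $t$. A sensor of slot $s$ used at time $t$ gives
$$r_t=(t-s)\Big(\sum_ja_j\Big)e_1+\sum_ja_jK^{t-j-T}u_{t-j}+K^{s-T}d+se_1. \tag{16}$$
For $s=t$ this is (15) again. A successful run therefore gives a bounded schedule. The bound on its gain follows from $\Gamma_{t,s}=K^{t-s}\Gamma^\phi_{t,s}$ and
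$$1+\|a\|_1+|b|\le3B\|a\|_1\le3BK^q\|\phi_s\|_1.$$

Now suppose that every run fails, and follow a schedule for as long as it uses slot $t$ at time $t$. If the corresponding run fails during this period, then (15) gives $|r_t|\ge K-T\ge Z$ at the time of failure.

Otherwise the schedule uses a slot $s\ne t$ at some time $t\le h$, and all earlier values of $u$ have norm at most $1/4$. The two properties of a program and $K\ge7$ give
$$\|a\|_1\ge K\max(1,|d|),\qquad \Big|\sum_ja_j\Big|\ge\tfrac34\|a\|_1.$$
By (16),
$$|r_t|\ge\big(\tfrac34-\tfrac14-\tfrac1K\big)\|a\|_1-T\ge\tfrac K2-1-T\ge Z .$$
In both cases the earlier values of $r$ have norm at most $B$, so the schedule escapes. ∎

### D. Encoding Subset Sum

Subset Sum asks whether some subset of $N$ given positive integers sums to a target $S$.

**Proposition 6.** Take a Subset Sum instance and an integer $k\ge2$. Put
$$h=6q^2k,\qquad D=\lfloor S^{1/(pq)}\rfloor+1,\qquad \ell=2^{\lceil N/(k-1)\rceil}k^{pq},$$
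$$g=64\ell K^{T+1},\qquad \mu=(32gpk^2D)^{-1},\qquad \Gamma=3BK^{2T+q+1}g^{10q+1}/\mu .$$
There is an explicit instance (12), with at most $T\ell$ sensors and $\nu=\tau/\Gamma^2$, such that $J^*(P_0)\le\rho$ if the answer is yes, and every schedule escapes if the answer is no.

*Proof.* *Lists.* Order the entries of a $q\times p$ integer matrix as $Y_0,\dots,Y_{pq-1}$, and call $\sum_iY_iD^i$ its value. Split the $N$ integers into $k-1$ groups of nearly equal size. For each group, list the base-$D$ digit matrices of its subset sums that are at most $S$.

As a $k$-th list, take $-Y$ for every matrix $Y$ with entries in $[0,kD)$ and value $S$. Each entry of such a $Y$ is determined modulo $D$ by the preceding entries, so this list has at most $k^{pq}$ members.

Every list has at most $\ell$ members. The answer is yes exactly when one matrix can be chosen from each list so that the sum is zero. After scaling by $\mu$, every row of a list member or of a partial sum has norm at most $1/(32g)$.

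*Program.* Regard $u_t$ as the new content of a register $U_j$, where $1\le j\le q$ and $j\equiv t\pmod q$. A block of $q$ steps executes one instruction on one register. Its other steps are copies, $u_t=u_{t-q}$.

The program has one round for each list $Y^{(1)},Y^{(2)},\dots$. The purpose of a round is to add $\mu\operatorname{row}_j(Y^{(i)})$ to each $U_j$, with a common index $i$.

If $q=1$, the round is the single instruction $U_1\leftarrow U_1+\mu\operatorname{row}_1(Y^{(i)})$, with a choice of $i$. If $q\ge2$, put $\lambda=1/(32\ell)$ and proceed in two phases.

1. Execute $U_j\leftarrow U_j-U_1$ for each $j\ge2$. Execute $U_1\leftarrow U_1+\lambda ie_1$, with a choice of $i$. Then execute $U_j\leftarrow U_j+U_1$ for each $j\ge2$. The net effect is to add the same tag $\lambda ie_1$ to every register.

2. For each $j$ in turn, fix some $j'\ne j$. With a choice of $i'$, execute
$$U_j\leftarrow g\big(U_j-\lambda i'e_1+\mu\operatorname{row}_j(Y^{(i')})\big),\qquad U_j\leftarrow U_j/g+U_{j'},\qquad U_j\leftarrow U_j-U_{j'}.$$

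If $i'\ne i$, the first instruction in phase 2 produces a value of norm at least $g\lambda-1/32\ge K^{T+1}$, and the run fails. If $i'=i$, the three instructions remove the tag and add the intended row, and all values have norm at most $1/4$.

After the last round, execute $U_j\leftarrow(K^{T+1}/\mu)U_j$ once for each $j$. Each result is zero or has norm at least $K^{T+1}$. At most $h$ steps have now been used, and the remaining steps are copies.

Every step has the two properties required of a program. If the answer is yes, some run succeeds. If the answer is no, every run fails.

*Gain.* A round has at most $5q$ instructions, each with $\|\phi\|_1\le g$. The linear part of a complete round is the identity. An impulse crosses at most two incomplete rounds, and the final instructions multiply each register only once. An impulse that enters at one of these final multiplications is not amplified afterwards. Therefore
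$$|\Gamma^\phi_{t,s}|\,\|\phi_s\|_1\le g^{10q+1}K^{T+1}/\mu.$$
Lemmas 5 and 4(i) complete the proof. ∎

## VII. Main results

We now collect the upper and lower bounds. Recall that $\alpha_n=\frac12\lfloor(n-1)^2/4\rfloor$.

**Theorem 1.** Fix $n$. Under Assumption 1, a $(1+\delta)$-optimal schedule for (2) can be computed in time $\text{poly}\cdot\kappa^{\alpha_n}$, and a $(1+\delta)$-optimal library of size $\text{poly}\cdot\kappa^{\alpha_n}$ exists. For $n\le2$, both bounds are polynomial in $L$, $1/(1-\beta)$ and $1/\delta$.

*Proof.* Combine Propositions 3 and 4, and note that $\alpha_1=\alpha_2=0$. ∎

SETH asserts that for every $\eta>0$ there is a clause width for which satisfiability on $v$ variables cannot be decided in time $O(2^{(1-\eta)v})$. Abboud, Bringmann, Hermelin and Shabtay [12] proved the following. Under SETH, for every $\eta>0$ there is an $\eta'>0$ such that Subset Sum cannot be solved in time $O(S^{1-\eta}2^{\eta'N})$.

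**Theorem 2.** Fix $n\ge3$, a rational $\beta\in(0,1)$, and any $c,\eta>0$. The following hold already for the systems (12) with scalar sensors.

(i) The least size of a 2-optimal library is not $O(L^c\kappa^{\alpha_n-\eta})$.

(ii) Under SETH, no algorithm finds a 2-optimal schedule, or approximates $J^*(P_0)$ from above within a factor 2, in time $O(L^c\kappa^{\alpha_n-\eta})$.

*Proof.* We may assume $\eta<\alpha_n$. Take $\rho=\beta^h/5$. Then $2\rho<\beta^h/2$, and $T-h$ is bounded independently of $h$. In this proof, implicit constants may depend on $h$ and $\beta$.

(i) By Proposition 5, every 2-optimal library has at least $D^{ph}$ members. In that instance $L=O(D^p\log D)$ and $\kappa=O(D^{2T/q+2})$. Since $\alpha_n=pq/2$,
$$L^c\kappa^{\alpha_n-\eta}=O\big(D^{\,ph-2\eta h/q+c'}\big),$$
where $c'$ does not depend on $h$. Fix $h>qc'/(2\eta)$ and let $D\to\infty$.

(ii) Apply Proposition 6 with $k$ fixed. Then $T$, $B$, $\tau$ and $K$ are constants, so
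$$\kappa=O(\ell^{20q+4}D^2),\qquad L=O(\ell\log(\ell D)).$$
The instance is built in time polynomial in $\ell$, $N$ and $\log S$.

By Lemma 4, the approximate value decides the Subset Sum instance. So does the cost up to time $h$ of a 2-optimal schedule. The supposed algorithm would thus solve Subset Sum in time
$$O\big((\ell N\log 2S)^{c'}\,S^{1-\eta/\alpha_n}\big),$$
where $c'$ does not depend on $k$. Since $\ell=O(2^{N/(k-1)})$, a large enough $k$ contradicts [12]. ∎

**Theorem 3.** Consider the systems (12), for which $\|A\|=1/2$ and $\gamma=2$.

(i) For every $h\ge1$ there is an instance with $n=3$, two scalar sensors, $\beta=1-1/(2h)$ and $L$ polynomial in $h$ that has the following property. Any finite mesh with a quantizer $\Theta(P)\succeq P$ that achieves $\|\bar J^*-J^*\|_\infty\le1/8$ has at least $2^{h-1}$ points.

(ii) For each $n\ge3$, it is NP-hard to distinguish $J^*(P_0)\le1/10$ from $J^*(P_0)\ge1/4$, even when $1/(1-\beta)$ is an integer given in unary.

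(iii) For each $n\ge3$ and each fixed rational $\beta\in(0,1)$, it is NP-hard to approximate $J^*(P_0)$ within any constant factor.

*Proof.* If $\beta=1-1/(2h)$, then $\beta^h\ge1/2$. We may therefore take $\rho=1/10$, which gives $T=O(h\log 2h)$.

For (i), use Proposition 5 with $D=2$. Since $1/10+1/8<1/4$, a library with additive error $1/8$ needs $2^h$ schedules. Remark 1 gives the bound on the mesh.

For (ii), use Proposition 6 with $k=N+1$ and the same $\beta$ and $\rho$. For (iii), use it with $k=N+1$, the fixed $\beta$, and $\rho=2^{-N}\beta^h/5$. In both cases $\ell$, $h$, $T$, $\log K$ and $\log\Gamma$ are polynomial in $N$ and $\log S$. The reductions from Subset Sum therefore run in polynomial time. ∎

## VIII. Conclusion and Future Work

For discounted selection of one sensor per step in a stable system of fixed dimension, the optimal exponent of $\kappa$ is $\frac12\lfloor(n-1)^2/4\rfloor$. This statement is unconditional for libraries and rests on SETH for running time. The running-time bound is attained by the quantizer of [1], applied in an adapted frame and only to reachable covariances.

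The polynomial factors in Theorem 1 have high degree, and we have not evaluated the method numerically. Our upper bounds do not cover an active hard trace constraint or the undiscounted average cost. Whether the same exponent governs those problems remains open.

## Appendix

### A. Supplementary results

Both lemmas are counting arguments of a standard kind. The second uses the maximum-volume basis of [10]. A related guess of a few dominant vectors appears in [7].

**Lemma 6.** For $d\le n$ and $K\ge2$, the $d\times d$ matrices with $\omega I\preceq X\preceq K\omega I$ have an $O(1)$-cover of size
$$O\big((\log K)^dK^{\frac12\lfloor d^2/4\rfloor}\big).$$

*Proof.* The case $d=0$ is trivial. Otherwise factor $X$ as in Section IV-A, pivoting at each step on the largest remaining diagonal entry. After one of $d!$ permutations, $|Y_{ij}|\le1$ and the pivots are nonincreasing in $[\omega,K\omega]$. There are $O((\log K)^d)$ choices of $\Delta$, and its diagonal entries satisfy
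$$\Delta_1\ge\dots\ge\Delta_d\ge\Delta_1/(2\sqrt K).$$

We have $U=\Delta^{-1}Y\Delta N^{-1}$, where $N^{-1}$ is lower triangular with bounded entries. Hence $|U_{ij}|=O(\Delta_j/\Delta_i)$ for $j<i$. Given $\Delta$, the number of integer matrices $U$ is at most a constant times
$$\prod_{j<i}\frac{\Delta_j}{\Delta_i}=\prod_{j\le d/2}\Big(\frac{\Delta_j}{\Delta_{d+1-j}}\Big)^{d+1-2j}\le(2\sqrt K)^{\lfloor d^2/4\rfloor}.$$
By (7), the matrices $RR^\top$, with the permutation undone, form the cover. ∎

**Lemma 7.** The matrices $G=\sum_{j=0}^k(A^j)^\top H_{i_j}A^j$, over all $k<T$ and all sensors $i_0,\dots,i_k$, have a $(1+\theta)$-cover of size $(mT/\theta)^{O(1)}$.

*Proof.* Write each $H_i$ as a sum of at most $n$ positive semidefinite matrices of rank one. Then $G$ is a sum of at most $nT$ terms $vv^\top$, with each $v$ taken from a fixed list of at most $mnT$ vectors.

Put the zero matrix in the cover, and suppose that $G\ne0$. Among the vectors that occur in $G$, choose a basis of their span with maximum volume. Let $B$ be the matrix with these columns. By Cramer's rule, every vector that occurs equals $Bx$ with $\|x\|_\infty\le1$. Hence $G=BXB^\top$ with $I\preceq X\preceq n^2TI$.

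Apply $\Theta$ in the dimension of $X$, with $\epsilon=\theta/(2n)$. By (5), $G\sim_{1+\theta}B\,\Theta(X)B^\top$. There are at most $(mnT+1)^n$ choices of $B$ and $(T/\theta)^{O(1)}$ values of $\Theta(X)$. ∎
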